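# The Price of Flatness: Sharp Lower Bounds on Higher-Order Curvature at Minima of Bias-Free Least-Squares Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum is linearly stable for gradient descent (GD) only if its *sharpness* $\lambda$ is at most $2/\eta$, where $\eta$ is the learning rate. Wang and Roberts propose that training instabilities also reduce the *higher-order* curvature $U$ along the leading Hessian eigenvector, and do so more strongly at larger $\eta$.

We determine how far this reduction can go in bias-free, fully connected linear and ReLU networks of depth $n$, with scalar output, squared loss and fixed ReLU masks. For one training example with nonzero label, the $2n$-th derivative along that eigenvector at a minimum is exactly proportional to $\lambda^{-n}$. When hidden widths are at least three, we also find the smallest $U$ compatible with a given sharpness.

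For linear networks in this setting, the smallest $U$ that GD can reach from a set of initializations of positive measure *grows* with the learning rate. It is an explicit constant times $\eta^n$, unless $n\equiv3\pmod 4$, when it has order $\eta^{\,n-(n+1)/(n-1)}$ as $\eta\to0$. At depth two, almost every resolved instability that starts near an unstable minimum increases $U$. On any dataset with a nonzero label, a floor of order $\eta^n$ persists at stable interpolating minima, along some direction in the range of the Hessian.

**Highlights** (squared loss, no biases, one training example)

- Sharpness and top-order curvature obey an exact inverse law at every depth and width.
- The optimal lower bound on higher-order curvature depends on the depth modulo four.
- In two-layer linear networks, two measures of higher-order curvature that were treated as equivalent move in opposite directions.

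**Keywords:** Training Instabilities · Flatness Bias · Higher-Order Curvature · Lower Bounds · Gradient Descent

## 1. Introduction

Neural networks are often trained with learning rates above the classical stability threshold. The resulting instabilities typically end with a reduction in sharpness [3, 4, 5]. Much less is known about their effect on the rest of the local landscape.

Wang and Roberts [1] offer an account of this effect. They describe a rotation of the leading Hessian eigenvector during instabilities, which they call *Rotational Polarity of Eigenvectors* (RPE). They then model a higher-order curvature moment (HOCM), $U_t$, as a multiplicative random walk driven by these rotations. In their model the median of $U_t$ decreases, and training becomes stable once $U_t$ is small enough. This raises a quantitative question: in an actual network, how small can GD make $U$ at a given learning rate?

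We answer it for the squared loss and bias-free networks trained on one example with nonzero label. The single-input setting is also the one in which [1] derives RPE. In Sec. 3 we show that, along the leading eigenvector, the highest derivative of the loss is an inverse power of the second. Lower sharpness therefore raises a floor under $U$. A version of this floor holds on any dataset with a nonzero label.

In Sec. 4 we show that, from width three on, all intermediate coefficients of the network output along this eigenvector are free. Minimizing $U$ then becomes an extremal problem for polynomials. We solve it exactly, except at depths $7,11,15,\dots$, where we solve it asymptotically.

Sec. 5 turns to GD on linear networks. The best reachable $U$ grows with $\eta$. At depth two, near an unstable minimum and in an explicit range of learning rates, the probability that $U_t\le U_0$ tends to zero. The model of [1] makes this probability at least one half. We also show that a finite-difference proxy from [1] falls at depth two while $U$ rises.

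## 2. Background

**Networks and loss.** We consider networks of depth $n\ge2$ with scalar output:
$$f(x;\theta)=W_n\,\sigma(W_{n-1}\cdots\sigma(W_1x)),\qquad \mathcal L(\theta)=\tfrac12\sum_{i=1}^N\big(f(x_i;\theta)-y_i\big)^2 .$$
Here $\sigma$ is the identity or the ReLU. For the ReLU, we consider only parameters at which no pre-activation on the data vanishes, and we hold the activation masks fixed, as in [1]. This leaves all derivatives unchanged. It also leaves the loss unchanged on any segment along which no unit switches.

A *minimum* always means a point with $\mathcal L=0$. We write $H$ for the Hessian, $\lambda$ for its largest eigenvalue and $v$ for a corresponding unit eigenvector. At a minimum, $H=J^\top J$, where $J$ has rows $\nabla_\theta f(x_i)^\top$. We call the minimum *stable* if $\lambda\le2/\eta$.

The *one-example setting* is $N=1$ with $\|x\|=y=1$. Any nonzero input and label reduce to it by rescaling. At a minimum in this setting, $\lambda=\|\nabla f\|^2$ and $v=\nabla f/\sqrt\lambda$.

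**Higher-order curvature moments.** Along a unit direction $w$, the loss is a polynomial of degree at most $2n$. Hence
$$\mathcal L(\theta+hw)+\mathcal L(\theta-hw)-2\mathcal L(\theta)-h^2\,w^\top Hw=h^4\,G(h^2)\tag{1}$$
for a polynomial $G$ of degree at most $n-2$. Fix a radius $0<\rho\le1$ and write $\|G\|=\max_{0\le u\le\rho^2}|G(u)|$. Define
$$U(\theta;w)=\|G\|,\qquad U^{\rm top}(\theta;w)=\frac{2}{(2n)!}\,\partial_w^{2n}\mathcal L(\theta).$$
Thus $U^{\rm top}$ is the coefficient of $u^{n-2}$ in $G$, while $G(0)=\partial_w^4\mathcal L/12$. At depth two, these three quantities coincide. We omit $w$ when $w=v$.

The quantity $U(\theta)$ is the even-order envelope proposed in [1], with its cone of directions reduced to $v$. We subtract $\lambda h^2$, as in the Taylor expansion in [1]. The factor $\frac12\lambda h^2$ printed in the definition there would make the envelope infinite.

We will use the Chebyshev constants
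$$\chi_0=1,\qquad \chi_k=2(\rho^2/4)^k\quad(k\ge1).$$

**The random-walk model.** In [1], $\log U_t$ takes symmetric steps whose size increases with the instability surplus $\delta_t=\eta\lambda_t-2$. Condition C4 there takes the expected sharpness to be nondecreasing in $U_t$. The point-mass contraction theorem concludes that $\Pr(U_t\le U_0)\ge\frac12$ for all $t$. Our results concern the networks that this walk is meant to describe.

**Related work.** App. A discusses earlier results and the sources of our techniques. All proofs are in App. B.

## 3. An Exact Trade-off Between Sharpness and Higher-Order Curvature

### 3.1 A two-parameter example

Take $f=\vartheta_1\vartheta_2$ with label $1$. At a minimum, $\lambda=\vartheta_1^2+\vartheta_2^2$ and $v=(\vartheta_2,\vartheta_1)/\sqrt\lambda$. Therefore
$$f(\theta+hv)-1=\sqrt\lambda\,h+v_1v_2\,h^2,\qquad U=(v_1v_2)^2=\lambda^{-2}.$$

At a sharp minimum, $v$ is close to one coordinate axis. The network is linear in that coordinate, so the loss along $v$ is almost quadratic. Rotating $v$ away from the axis makes both layers move together, and their product creates a quartic term. In this example, rotation away from the sharp parameter increases $U$.

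### 3.2 General depth, width and data

**Theorem 3.1 (Curvature trade-off).** *Let $\theta$ be a minimum of a network of depth $n$ and any widths.*

*(a) In the one-example setting, for linear and ReLU networks,*
$$\lambda\ge n,\qquad U^{\rm top}(\theta)=\lambda^{-n},\qquad U(\theta)\ge\chi_{n-2}\,\lambda^{-n}.$$

*(b) On any dataset, for linear and ReLU networks, suppose $y_i\ne0$. Let $w_i$ be the unit vector along $\nabla_\theta f(x_i)$. Then $w_i$ lies in the range of $H$, and*
$$U(\theta;w_i)\ \ge\ \chi_{n-2}\,U^{\rm top}(\theta;w_i)\ \ge\ \chi_{n-2}\,y_i^{2n-2}\|x_i\|^4\,\lambda^{-n}.$$

*(c) On any dataset, for linear networks, suppose $\lambda>0$. Write $v=J^\top r/\sqrt\lambda$, where $r$ is a unit leading eigenvector of $JJ^\top$, and let $\Gamma_{ij}=x_i^\top x_j$. Then*
$$U^{\rm top}(\theta)=(r^\top y)^{2n-2}\,\|\Gamma r\|^2\,\lambda^{-n}.$$

Proof in App. B.2. The bound $\lambda\ge n$ is known for linear networks [6].

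As an illustration of (b), consider any stable minimum of a two-layer ReLU network. Some unit direction in the range of its Hessian has fourth derivative at least $3\eta^2\max_i y_i^2\|x_i\|^4$.

With several examples, this direction need not be the leading eigenvector. Take a linear network with inputs $e_1,e_2$, labels $(1,0)$, $W_1=\operatorname{diag}(1,2)$ and $W_2=(1,0)$. Then $JJ^\top=\operatorname{diag}(2,5)$, so $r^\top y=0$, and (c) gives $U(\theta)=0$.

## 4. The Sharp Floor on Higher-Order Curvature

From now on we work in the one-example setting.

### 4.1 Which loss profiles occur

At a minimum, define the *profile*
$$p(h)=f(\theta+hv)-1,\qquad\text{so that}\qquad \mathcal L(\theta+hv)=\tfrac12p(h)^2 .$$

**Theorem 4.1 (Classification of profiles).** *At any minimum of a linear or ReLU network, the profile has the form*
$$p(h)=\lambda^{1/2}h+p_2h^2+\dots+p_{n-1}h^{n-1}+\lambda^{-n/2}h^n.\tag{2}$$
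*Conversely, suppose all hidden widths are at least $3$. Then every real polynomial of the form (2) with $\lambda>n$ is the profile of a minimum of sharpness $\lambda$.*

Proof in App. B.3. Sharpness therefore fixes the first and last coefficients and places no restriction on the others. For example, when $n\ge4$, the fourth derivative along $v$ takes every real value at every sharpness $\lambda>n$.

### 4.2 The optimal lower bound

Let $\Phi_n(\lambda)$ be the infimum of $U(\theta)$ over minima of sharpness $\lambda$.

**Theorem 4.2 (Sharp floor).** *Consider a linear or ReLU network with all hidden widths at least $3$, and let $\lambda>n$.*

*(a) If $n\not\equiv3\pmod4$, then*
$$\Phi_n(\lambda)=\chi_{n-2}\,\lambda^{-n}.$$

*(b) If $n\equiv3\pmod4$, then $\Phi_n(\lambda)\sim K_n\lambda^{-\gamma_n}$ as $\lambda\to\infty$, where*
$$\gamma_n=n-\frac{n+1}{n-1},\qquad K_n=(n-1)(n-2)^{-\frac{n-2}{n-1}}\,\chi_{n-3}.$$
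*For $n=3$, the exact value is $\Phi_3(\lambda)=2/\lambda+\rho^2/\lambda^3$.*

*The lower bounds hold for all widths.*

Proof in App. B.4. In case (a), the free coefficients can be chosen to make $G$ a multiple of a Chebyshev polynomial. In case (b), the positive sign of the last coefficient in (2) prevents this, and the floor is higher by a power of $\lambda$.

### 4.3 Sums of diagonal linear networks

The Sum-of-Products model of [1] uses $m$ paths with disjoint parameters:
$$f=\sum_{j=1}^m\prod_{i=1}^n\vartheta_{ij}.$$
In this model, the fourth derivative alone has a floor at every depth $n\ge3$.

**Proposition 4.3 (Fourth-order floor).** *Let $n\ge3$ and $\mathcal L=\frac12(f-1)^2$. At every minimum of the Sum-of-Products model,*
$$12\,U\ \ge\ \partial_v^4\mathcal L\ \ge\ 24\binom n3\frac{m^{6/n-3}}{\lambda}.$$
*For $m\ge2$ and every $\lambda>n$, some minimum of sharpness $\lambda$ has $\partial_v^4\mathcal L=24\binom n3\lambda^{-1}+12\binom n2^2\lambda^{-2}$.*

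Proof in App. B.5. At stable minima of this model, the fourth derivative is thus at least a constant times $\eta$. For $m\ge2$, this order cannot be improved.

## 5. Consequences for Gradient Descent

In this section the activation is the identity, and $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$.

### 5.1 Effect of the learning rate

Consider the initializations from which GD converges to a minimum $\theta_\infty$. Let $U^*(\eta)$ be the essential infimum of $U(\theta_\infty)$ over them, with respect to Lebesgue measure. This is the best value that training can reach outside a null set of initializations, however long it runs.

**Theorem 5.1 (Best reachable curvature).** *Let all hidden widths be at least $3$, and let $0<\eta<2/n$. Then*
$$U^*(\eta)=\begin{cases}\chi_{n-2}\,(\eta/2)^n,& n\not\equiv3\pmod4,\\[2pt] \eta+\rho^2\eta^3/8,& n=3,\\[2pt] (1+o(1))\,K_n\,(\eta/2)^{\gamma_n}\quad\text{as }\eta\to0,& n\equiv3\pmod4.\end{cases}$$

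Proof in App. B.6.

### 5.2 Resolution of an instability

The next result compares the curvature before and after a single instability.

**Theorem 5.2 (Resolved instabilities).** *Let the widths be arbitrary, and let $\theta^*$ be a minimum with surplus $\delta=\eta\lambda(\theta^*)-2>0$. For every $\kappa<(1+\delta/2)^n$, there is a neighborhood $B$ of $\theta^*$ with the following properties.*

*(a) For almost every $\theta_0\in B$ from which GD converges to a minimum,*
$$\lim_{t\to\infty}U^{\rm top}(\theta_t)>\kappa\,U^{\rm top}(\theta_0).$$

*(b) If $n=2$, $\eta<1$ and $\delta<2$, then GD converges to a minimum from almost every $\theta_0\in B$.*

Proof in App. B.6. In case (b) we have $U=U^{\rm top}$. Taking $\kappa=1$, any initialization with a density on $B$ gives
$$\Pr\big(U(\theta_t)\le U(\theta_0)\big)\longrightarrow0 .$$
The point-mass contraction of [1] therefore fails for GD in this network, whether $U$ is read as the envelope or as the fourth derivative along $v$. At minima we have $\lambda=U^{-1/2}$, which is monotone in the direction opposite to Condition C4.

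### 5.3 Rotations and learning rate reduction

In [1], accumulated flattening is measured by reducing the learning rate and training to completion. We analyze the gradient-flow version of this protocol for a single path, $f=\vartheta_1\cdots\vartheta_n$.

For any $\theta$, let $\hat\theta$ be the unique minimum with positive entries and the same differences $\vartheta_i^2-\vartheta_j^2$. Gradient flow conserves these differences. If it converges from $\theta$ to a minimum, that minimum is therefore $\hat\theta$, up to signs. Let $\pi(\hat\theta)=(v_1^2,\dots,v_n^2)$ record how the leading eigenvector is spread over the layers.

**Theorem 5.3 (Stepwise monotonicity).** *Let $\theta\mapsto\theta'$ be a GD step that satisfies*
$$\eta\,|f(\theta)-1|\prod_{k\ne i,j}|\vartheta_k|\le1\qquad\text{for all }i\ne j.\tag{3}$$
*Then $\pi(\hat\theta)$ majorizes $\pi(\hat\theta')$. Moreover, $U^{\rm top}$ and all the normalized derivatives*
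$$\partial_v^k\mathcal L\,/\,\lambda^{k/2},\qquad 3\le k\le2n,$$
*are at least as large at $\hat\theta'$ as at $\hat\theta$.*

Proof in App. B.7. Condition (3) holds near every minimum, whether stable or not. Majorization makes rotation away from the sharpest parameter precise at every depth: the total share of the $k$ largest coordinates cannot increase, for any $k$. Relative to the quadratic term, this rotation never makes the terminal landscape closer to quadratic, at any order.

### 5.4 Measuring higher-order curvature

A second measure in [1] is the second difference of the sharpness along $v$. Its limit is
$$\widetilde U=\frac{d^2}{dh^2}\lambda(\theta+hv)\Big|_{h=0},$$
which [1] identifies with the quartic term. The two differ by a term that measures rotation.

**Proposition 5.4 (The proxy includes rotation).** *At a minimum, let $\dot v$ be the derivative of the leading unit eigenvector in the direction $v$. Then*
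$$\widetilde U=\partial_v^4\mathcal L+2\lambda\|\dot v\|^2 .$$
*At depth two and any width,*
$$\partial_v^4\mathcal L=\frac{12}{\lambda^2},\qquad \widetilde U=8-\frac{20}{\lambda^2}.$$

Proof in App. B.8. As the sharpness falls from $\infty$ to its least value $2$, the fourth derivative rises from $0$ to $3$, while the proxy falls from $8$ to $3$. The sharpness curve can therefore flatten while the loss becomes less quadratic. In these networks the proxy also has a floor: between any two minima, $\log\widetilde U$ changes by less than $\log(8/3)$.

## 6. Conclusion

In the networks studied here, lower sharpness is paid for at higher order. For one training example the payment is exact at order $2n$, and we have determined the resulting floor on the envelope $U$. Larger learning rates raise this floor. At depth two, resolved instabilities near an unstable minimum raise $U$ itself.

The results have clear limits. They require the squared loss, no biases and fixed ReLU masks, so they do not address the cross-entropy experiments of [1] or generalization. With several examples, the floor holds along a direction in the range of the Hessian and can fail along the leading eigenvector. At depth three or more, we do not claim that $U$ itself increases along trajectories, or that typical initializations end near the floor.

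A theorem that instabilities reduce higher-order curvature will need hypotheses that exclude these networks, or a different measure of curvature. Prop. 5.4 suggests the rate of eigenvector rotation as one candidate.

## Appendix A. Related Works

**Flatness bias from instabilities.** The proposal that instabilities reduce higher-order curvature is due to Wang and Roberts [1, 2], as are the quantities $U$ and $\widetilde U$. The reduction of sharpness itself is explained by the catapult mechanism [3] and by self-stabilization [5]. It has been proved near manifolds of minima under suitable assumptions [13, 14]. Our results are consistent with that reduction and quantify its cost at higher orders.

**Higher derivatives at the edge of stability.** Chen and Bruna [11] and Mulayoff and Stich [12] give criteria for stable oscillations in terms of third and fourth derivatives. Those works take the derivatives as given. Theorem 4.1 describes which derivatives along the leading eigenvector a network can have. We are not aware of an earlier classification of this kind, or of a lower bound on these derivatives that grows with the learning rate.

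**Sharpness of minima.** Dinh et al. [15] showed that rescaling layers can make a minimum arbitrarily sharp. Mulayoff and Michaeli [6] characterized the flattest minima of linear networks. Later work gives formulas for the sharpness at general minima [7] and for its least value [8]. These results concern the Hessian, while ours concern the remaining Taylor coefficients.

**Gradient descent on products.** Kreisler et al. [9] showed that, on an invariant set, GD on a scalar network shrinks the gaps between squared weights. Using log-majorization of the weights, they deduced that the sharpness of the gradient-flow solution decreases. Theorem 5.3 builds on their argument. It adds the majorization of the normalized eigenvector and the consequences for higher derivatives. Theorem 5.2(b) follows directly from the convergence theorem of Liang and Montúfar [10].

**Classical tools.** Lemma B.1 is an identity of the same type as $\det(\operatorname{adj}A)=(\det A)^{n-1}$. Such identities are familiar for relative invariants of prehomogeneous vector spaces [20]. Lemma B.3 uses the spectral factorization of classical filter design. Lemma B.4 is a standard stability argument; compare [16].

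## Appendix B. Proofs

### B.1 Proof Outlines

Evaluating a network at its own gradient gives a power of its output. This fixes the last coefficient of the profile and yields Theorem 3.1. For Theorem 4.1, we add a side channel that changes neither the output nor the gradient, but controls all intermediate coefficients. Theorem 4.2 follows by determining which polynomials $G$ arise from profiles. Theorems 5.1 and 5.2 combine these facts with local stability.

### B.2 Proof of the Curvature Trade-off, Theorem 3.1

#### Auxiliary Results

Fix an input $x$ and write
$$f(x)=W_nD_{n-1}W_{n-1}\cdots D_1W_1x,$$
where the $D_i$ are diagonal $0/1$ masks. In the linear case $D_i=I$. Set $a_0=x$ and $b_n=1$. For $1\le i<n$, define
$$a_i=D_iW_ia_{i-1},\qquad b_i=D_iW_{i+1}^\top b_{i+1}.$$
Then $f(x)=b_i^\top W_ia_{i-1}$ for every $i$, and $D_ib_i=b_i$ for $i<n$. Consequently,
$$\nabla_{W_i}f(x)=b_ia_{i-1}^\top\quad(1\le i\le n),\qquad a_i^\top b_i=f(x)\quad(1\le i<n).\tag{4}$$

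**Lemma B.1.** *The coefficient of $s^n$ in $f\big(x';\theta+s\nabla_\theta f(x)\big)$ is $f(x)^{n-1}x^\top x'$. This holds for all $x'$ in a linear network, and for $x'=x$ in a ReLU network.*

*Proof.* The coefficient is obtained by replacing every $W_i$ with $b_ia_{i-1}^\top$. By (4), it equals
$$(b_na_{n-1}^\top)D_{n-1}(b_{n-1}a_{n-2}^\top)\cdots D_1(b_1a_0^\top)x'=\Big(\prod_{i=1}^{n-1}a_i^\top b_i\Big)x^\top x'=f(x)^{n-1}x^\top x'.\qquad\square$$

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$C_k(u)=\chi_k\,T_k(2u/\rho^2-1).$$
This polynomial is monic, has $\|C_k\|=\chi_k$, and has all its zeros in $(0,\rho^2)$.

**Lemma B.2 (Chebyshev; see [18]).** *Let $P$ be a real polynomial of degree at most $k$, and let $c$ be its coefficient of $u^k$. Then $\|P\|\ge\chi_k|c|$. For real $u\notin[0,\rho^2]$, we also have $|P(u)|\le\|P\|\,|C_k(u)|/\chi_k$.*

#### Main Proof

Lemma B.2 gives $U\ge\chi_{n-2}U^{\rm top}$ in every direction. Let $\ell_j(w)$ be the coefficient of $h^n$ in $f(x_j;\theta+hw)$. By (1),
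$$U^{\rm top}(\theta;w)=\sum_j\ell_j(w)^2.\tag{5}$$

**(a)** Lemma B.1 gives $\ell_1(v)=\lambda^{-n/2}$, so $U^{\rm top}=\lambda^{-n}$. By (4), the AM–GM inequality and Cauchy–Schwarz,
$$\lambda=\sum_{i=1}^n\|b_i\|^2\|a_{i-1}\|^2\ \ge\ n\Big(\prod_{i=1}^{n-1}\|a_i\|^2\|b_i\|^2\Big)^{1/n}\ \ge\ n .$$

**(b)** Let $g_i=\nabla_\theta f(x_i)$. It is nonzero, because its last-layer block has inner product $y_i$ with $W_n$. Since $H=\sum_jg_jg_j^\top$, the vector $g_i$ lies in the range of $H$, and $\|g_i\|^2\le\lambda$. Lemma B.1 gives
$$\ell_i(w_i)=y_i^{n-1}\|x_i\|^2/\|g_i\|^n .$$
Keeping only this term in (5) proves the bound.

**(c)** Put $\bar x=\sum_ir_ix_i$. By linearity in the input, $J^\top r=\nabla_\theta f(\bar x)$ and $f(\bar x)=r^\top y$. Lemma B.1 gives
$$\ell_j(v)=\lambda^{-n/2}(r^\top y)^{n-1}(\Gamma r)_j ,$$
and (5) finishes the proof. $\square$

### B.3 Proof of the Classification of Profiles, Theorem 4.1

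The form (2) follows from $v=\nabla f/\sqrt\lambda$ and Lemma B.1.

For the converse, first take a linear network. Write
$$f(\theta+s\nabla f)=1+\sum_{k=1}^nc_ks^k,\qquad\text{so that}\qquad p_k=c_k\lambda^{-k/2}.$$
It suffices to realize arbitrary values of $c_2,\dots,c_{n-1}$ at the given $\lambda$.

For $j>i$, define
$$M_{ji}=a_{j-1}^\top W_{j-1}\cdots W_{i+1}\,b_i ,$$
where the matrix product is empty if $j=i+1$. Expanding $\prod_i(W_i+s\,b_ia_{i-1}^\top)\,x$ gives
$$c_k=\sum_{i_1<\dots<i_k}\|b_{i_k}\|^2\,M_{i_ki_{k-1}}\cdots M_{i_2i_1}\,\|a_{i_1-1}\|^2.\tag{6}$$

**Step 1: The weights.** Let $e_1,e_2,e_3$ denote the first three basis vectors of each hidden layer. Put
$$\tau=\sqrt{\frac{\lambda-n}{n-1}}>0,\qquad b=e_1+\tau e_2,\qquad d=e_2-\tau e_1 .$$
Then $b$ is orthogonal to both $d$ and $e_3$. Set $W_1=e_1x^\top$ and $W_n=b^\top$. If $n\ge3$, choose real parameters $\xi_2,\dots,\xi_{n-1}$ and set
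$$W_2=e_1b^\top+(e_3+\xi_2d)e_2^\top,\qquad W_i=e_1b^\top+(e_3+\xi_id)e_3^\top\quad(3\le i\le n-1).$$

For $2\le i\le n-1$, we have $W_ie_1=e_1$ and $b^\top W_i=b^\top$. Hence $a_i=e_1$ and $b_i=b$ for $1\le i<n$. For every choice of the $\xi_i$, it follows that
$$f=1,\qquad \|\nabla f\|^2=(n-1)(1+\tau^2)+1=\lambda .$$

**Step 2: The numbers $M_{ji}$.** We have $M_{i+1,i}=1$. If $i\ge2$ and $j\ge i+2$, then $W_{i+1}b=(1+\tau^2)e_1$, so $M_{ji}=1+\tau^2$.

For $i=1$, we use
$$W_2b=(1+\tau^2)e_1+\tau(e_3+\xi_2d),\qquad W_l(e_3+\xi_{l-1}d)=e_3+\xi_ld\quad(3\le l\le n-1).$$
These identities give
$$M_{j1}=1+\tau^2-\tau^2\xi_{j-1}\qquad(3\le j\le n).$$
Thus $M_{31},\dots,M_{n1}$ can be chosen freely. All other $M_{ji}$, and all the norms in (6), are fixed and positive.

**Step 3: A triangular system.** Each term of (6) contains at most one factor $M_{j1}$. Hence $c_k$ is affine in $(M_{31},\dots,M_{n1})$.

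For $k\ge2$, the coefficient of $M_{j1}$ in $c_k$ is a sum of positive terms, indexed by the chains $1<j=i_2<\dots<i_k\le n$. It is positive when $j\le n-k+2$, and zero otherwise.

We can therefore choose $M_{31}$ to fix $c_{n-1}$, then $M_{41}$ to fix $c_{n-2}$, and continue until $M_{n1}$ fixes $c_2$. No choice alters a coefficient fixed earlier.

**Step 4: ReLU networks.** In each hidden layer, apply an orthogonal change of basis that sends $e_1$ to a vector with positive entries. This is an isometry of parameter space that preserves the output of the linear network, so it preserves the profile. All pre-activations are now positive, so all ReLU masks equal $I$. $\square$

### B.4 Proof of the Sharp Floor, Theorem 4.2

#### Auxiliary Results

At a minimum, (1) reads
$$\tfrac12\big(p(h)^2+p(-h)^2\big)=h^2F(h^2),\qquad F(u)=\lambda+uG(u).\tag{7}$$
Call $G$ *admissible* if (7) holds for some real polynomial $p$ of the form (2). An admissible $G$ has degree $n-2$ and leading coefficient $\lambda^{-n}$.

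By Theorem 4.1, $\Phi_n(\lambda)$ is the infimum of $\|G\|$ over admissible $G$. At any width, the polynomial $G$ of a minimum is admissible. The lower bounds below therefore hold for all widths.

**Lemma B.3.** *Let $G$ be a real polynomial of degree $n-2$ with leading coefficient $\lambda^{-n}$, and let $F=\lambda+uG$.*

*(i) If $n\equiv3\pmod4$ and $G$ is admissible, then $F$ has a negative zero.*

*(ii) Suppose $F>0$ on $[0,\infty)$. If $n\equiv3\pmod4$, suppose also that $F$ has a negative zero. Then $G$ is admissible.*

*Proof.* Write a real polynomial with $p(0)=0$ as $p(h)=hA(h^2)+h^2B(h^2)$, and put
$$R(z)=A(-z^2)+zB(-z^2).$$
The coefficient of $z^k$ in $R$ is $(-1)^{\lfloor k/2\rfloor}p_{k+1}$. Hence $p\mapsto R$ is a bijection onto the real polynomials.

Equation (7) says that $F(u)=A(u)^2+uB(u)^2$. This is equivalent to
$$R(z)R(-z)=F(-z^2).\tag{8}$$
The form (2) says that $R(0)=\sqrt\lambda$, that $R$ has degree $n-1$, and that its leading coefficient is
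$$(-1)^{\lfloor(n-1)/2\rfloor}\lambda^{-n/2}.\tag{9}$$

(i) Here (9) is negative and $R(0)>0$, so $R$ has a zero $z_0>0$. By (8), $F(-z_0^2)=0$.

(ii) The even real polynomial $F(-z^2)$ has no zeros on the imaginary axis. List its zeros with multiplicity as $\pm\zeta_1,\dots,\pm\zeta_{n-1}$, where $\operatorname{Re}\zeta_j>0$. The list of the $\zeta_j$ is closed under conjugation. Hence
$$R(z)=\sqrt\lambda\prod_{j=1}^{n-1}(1+z/\zeta_j)$$
is real and satisfies (8). Its leading coefficient is positive, and by (8) it equals $\lambda^{-n/2}$. This matches (9) when $n\equiv1,2\pmod4$.

In the remaining cases, some $\zeta_j$ is real. For $n\equiv0$, this holds because $n-1$ is odd. For $n\equiv3$, it holds by hypothesis. Replacing that $\zeta_j$ with $-\zeta_j$ preserves (8) and $R(0)$, and reverses the sign of the leading coefficient. $\square$

#### Main Proof

**Case $n\not\equiv3\pmod4$.** The lower bound is Theorem 3.1(a). For $n=2$ it is an identity.

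For $n\ge4$, take $G=\lambda^{-n}C_{n-2}$. Then $F\ge\lambda-\lambda^{-n}>0$ on $[0,\rho^2]$, and $F\ge\lambda$ on $[\rho^2,\infty)$. By Lemma B.3(ii), $G$ is admissible. Its norm is $\chi_{n-2}\lambda^{-n}$.

**Case $n=3$.** Direct expansion gives
$$G(u)=p_2^2+2/\lambda+u/\lambda^3 .$$
The norm is smallest at $p_2=0$, where it equals $2/\lambda+\rho^2/\lambda^3$.

**Case $n\equiv3\pmod4$.** Put $S=C_{n-3}/\chi_{n-3}$. Then $\|S\|=1$. Since $n-3$ is even, $S\ge1$ outside $[0,\rho^2]$. Define
$$\mu=\min_{\omega>0}\frac{\lambda/\omega+\lambda^{-n}\omega^{n-2}}{S(-\omega)}.$$
The minimum exists because the quotient tends to infinity at both ends. We claim that
$$|\Phi_n(\lambda)-\mu|\le\lambda^{-n}.\tag{10}$$

*Lower bound.* Let $G=\lambda^{-n}u^{n-2}+G_1$ be admissible, where $\deg G_1\le n-3$. By Lemma B.3(i), $G(-\omega)=\lambda/\omega$ for some $\omega>0$. Since $n-2$ is odd,
$$G_1(-\omega)=\lambda/\omega+\lambda^{-n}\omega^{n-2}.$$
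Lemma B.2 gives $\|G_1\|\ge\mu$. As $\rho\le1$, we obtain $\|G\|\ge\mu-\lambda^{-n}$.

*Upper bound.* Take $G=\lambda^{-n}u^{n-2}+\mu S$. If $\omega_*$ attains the minimum defining $\mu$, then $F(-\omega_*)=0$.

Choosing $\omega=\lambda$ shows that $\mu\le1+\lambda^{-2}<\lambda$. Hence $F\ge\lambda-\mu>0$ on $[0,\rho^2]$, and $F\ge\lambda$ on $[\rho^2,\infty)$. By Lemma B.3(ii), $G$ is admissible. Since $\|G\|\le\mu+\lambda^{-n}$, this proves (10).

*Asymptotics.* The zeros of $C_{n-3}$ lie in $(0,1)$, so
$$\omega^{n-3}\le\chi_{n-3}\,S(-\omega)\le(\omega+1)^{n-3}.$$
Put $\Omega=\lambda^{(n+1)/(n-1)}$ and substitute $\omega=\Omega\nu$. This gives
$$\min_{\nu>0}\frac{\nu^{-1}+\nu^{n-2}}{(\nu+\Omega^{-1})^{n-3}}\ \le\ \frac{\mu}{\chi_{n-3}\,\lambda^{-n}\,\Omega}\ \le\ \min_{\nu>0}\big(\nu^{2-n}+\nu\big).$$

The minimum on the right is attained at $\nu=(n-2)^{1/(n-1)}$ and equals $(n-1)(n-2)^{-(n-2)/(n-1)}$. The quotient on the left tends to infinity as $\nu\to0$ or $\nu\to\infty$, uniformly in $\Omega\ge1$. As $\Omega\to\infty$, it converges to $\nu^{2-n}+\nu$ uniformly on compact subsets of $(0,\infty)$.

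The left minimum therefore converges to the right one, so $\mu\sim K_n\lambda^{-\gamma_n}$. Since $\gamma_n<n$, the error in (10) is negligible. $\square$

### B.5 Proof of the Fourth-Order Floor, Proposition 4.3

The first inequality is $\|G\|\ge G(0)$. For the second, let $c_k$ be the coefficient of $s^k$ in $f(\theta+s\nabla f)$. At a minimum, expanding $\frac12p^2$ gives
$$\partial_v^4\mathcal L=12c_2^2/\lambda^2+24c_3/\lambda.\tag{11}$$

Write $\Theta_j=\prod_i\vartheta_{ij}$, and let $E_k$ be the $k$-th elementary symmetric polynomial. If all weights are nonzero, then
$$f(\theta+s\nabla f)=\sum_j\Theta_j\prod_i\big(1+s\,\Theta_j\vartheta_{ij}^{-2}\big).$$
By the AM–GM inequality,
$$c_3=\sum_j\Theta_j^4\,E_3\big(\vartheta_{1j}^{-2},\dots,\vartheta_{nj}^{-2}\big)\ \ge\ \binom n3\sum_j|\Theta_j|^{4-6/n}.$$
Since $c_3$ is a polynomial in $\theta$, this lower bound extends to all $\theta$ by continuity. At a minimum, $\sum_j\Theta_j=1$. By convexity, the last sum is then at least $m^{6/n-3}$. Now apply (11).

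For the example, give one path the weights $(1,\dots,1)$ and another the weights $(0,\tau,\dots,\tau)$. Set all other weights to zero. Then
$$f(\theta+s\nabla f)=(1+s)^n+s\,\tau^{2n-2}.$$
Thus $\lambda=n+\tau^{2n-2}$, $c_2=\binom n2$ and $c_3=\binom n3$. Substituting these values in (11) proves the claim. $\square$

### B.6 Proofs of Theorems 5.1 and 5.2

#### Auxiliary Results

**Lemma B.4.** *Consider GD on a linear network in the one-example setting.*

*(i) The initializations from which GD converges to a minimum with $\lambda>2/\eta$ form a null set.*

*(ii) Let $\theta^*$ be a minimum with $\lambda<2/\eta$, and let $\varepsilon>0$. From every point sufficiently close to $\theta^*$, GD converges to a minimum within distance $\varepsilon$ of $\theta^*$.*

*Proof.* (i) The GD map $\Psi$ is polynomial. At a minimum with $\eta\lambda>2$, its Jacobian has one eigenvalue $1-\eta\lambda<-1$, and all other eigenvalues equal $1$. In particular, $\det D\Psi$ is a nonzero polynomial. Hence $\Psi$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null.

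We apply the center-stable manifold theorem [17, Thm. III.7]. It gives an open ball around each such minimum in which the points whose forward orbits never leave the ball lie in an embedded disc of codimension one. Countably many of these balls cover all such minima. An orbit converging to one of these minima eventually remains in one of the balls. Its initial point therefore lies in a countable union of iterated preimages of null sets.

(ii) Let $\Delta_t=f(\theta_t)-1$. Near $\theta^*$, Taylor's theorem gives
$$\Delta_{t+1}=\Delta_t\big(1-\eta\|\nabla f(\theta_t)\|^2+O(|\Delta_t|)\big).$$
Since $0<\eta\lambda<2$, there are constants $\beta<1$ and $C$ such that, in a small ball around $\theta^*$,
$$|\Delta_{t+1}|\le\beta|\Delta_t|,\qquad \|\theta_{t+1}-\theta_t\|\le C|\Delta_t| .$$
If $\theta_0$ is close enough to $\theta^*$, induction shows that the orbit stays in this ball and has length at most $C|\Delta_0|/(1-\beta)$. The claim follows. $\square$

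#### Main Proofs

Near a minimum, the top eigenvalue of $H$ is simple. Hence $U$ and $U^{\rm top}$ are continuous there.

**Theorem 5.1.** By Lemma B.4 and continuity,
$$\inf_{n\le\lambda\le2/\eta}\Phi_n(\lambda)\ \le\ U^*(\eta)\ \le\ \inf_{n<\lambda<2/\eta}\Phi_n(\lambda).$$

For $n\not\equiv3\pmod4$, and for $n=3$, the formulas in Theorem 4.2 are continuous and decreasing in $\lambda$. Their proofs show that they remain lower bounds at $\lambda=n$. Both infima therefore equal the value of the formula at $\lambda=2/\eta$.

For $n\equiv3\pmod4$, we have $\Phi_n(\lambda)\sim K_n\lambda^{-\gamma_n}$ with $\gamma_n>0$. By Theorem 3.1(a), $\Phi_n$ is bounded away from zero on bounded intervals. Both infima are therefore asymptotic to $K_n(\eta/2)^{\gamma_n}$. $\square$

**Theorem 5.2(a).** By Lemma B.4(i), almost every run that converges to a minimum has $\lambda(\theta_\infty)\le2/\eta$. Theorem 3.1(a) then gives
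$$\lim_tU^{\rm top}(\theta_t)\ \ge\ (\eta/2)^n=(1+\delta/2)^n\,U^{\rm top}(\theta^*).$$
By continuity, the right side exceeds $\kappa\,U^{\rm top}(\theta_0)$ for all $\theta_0$ near $\theta^*$.

**Theorem 5.2(b).** Put $a=W_1x$ and $b=W_2^\top$. These vectors follow GD on $\frac12(a^\top b-1)^2$, and the component of $W_1$ orthogonal to $x$ stays fixed. Let $Z=\|a\|^2+\|b\|^2$.

Liang and Montúfar [10, Thm. 1] prove that, for $\eta<1$, this iteration converges to a global minimum from almost every point that satisfies
$$Z+\sqrt{Z^2-16(a^\top b-1)}<8/\eta .$$
At $\theta^*$, the left side equals $2\lambda(\theta^*)$. This is less than $8/\eta$ because $\delta<2$. The inequality therefore holds on a neighborhood of $\theta^*$. $\square$

### B.7 Proof of Stepwise Monotonicity, Theorem 5.3

The point $\hat\theta$ exists and is unique because $c\mapsto\prod_i(\vartheta_i^2+c)$ increases from $0$ to $\infty$ on $c>-\min_i\vartheta_i^2$. Steps 1 and 2 recover facts from [9] in the form we need.

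**Step 1: Gaps shrink.** Expanding the GD update gives
$$\vartheta_i'^2-\vartheta_j'^2=(\vartheta_i^2-\vartheta_j^2)\Big(1-\eta^2(f-1)^2\prod_{k\ne i,j}\vartheta_k^2\Big).$$
By (3), the last factor lies in $[0,1]$.

Let $q_i$ and $q_i'$ be the squared entries of $\hat\theta$ and $\hat\theta'$, indexed so that $q_1\le\dots\le q_n$. Then $q'$ is also nondecreasing, the differences $q_i'-q_i$ are nonincreasing, and $\prod q_i=\prod q_i'=1$.

Let $k$ be the last index with $q_k'\ge q_k$, and put $\alpha_i=q_i'/q_i$. Since $\alpha_i=1+(q_i'-q_i)/q_i$, we have
$$\alpha_1\ge\dots\ge\alpha_k\ge1,\qquad \alpha_i<1\quad(i>k).\tag{12}$$

**Step 2: Sharpness does not increase.** The two sharpnesses are $\lambda=\sum_i1/q_i$ and $\lambda'=\sum_i1/q_i'$. By (12) and the ordering of $q'$,
$$\lambda-\lambda'=\sum_i\frac{\alpha_i-1}{q_i'}\ \ge\ \sum_i\frac{\log\alpha_i}{q_i'}\ \ge\ \frac1{q_k'}\sum_i\log\alpha_i=0 .$$
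Hence $U^{\rm top}=\lambda^{-n}$ does not decrease.

**Step 3: Majorization.** We have $\pi_i=1/(\lambda q_i)$ and $\pi_i'=1/(\lambda'q_i')$. Both vectors are nonincreasing and sum to one.

Their ratio is $\pi_i/\pi_i'=\alpha_i\lambda'/\lambda$. By (12) and Step 2, it is nonincreasing for $i\le k$ and less than one for $i>k$. So $\pi_i-\pi_i'$ is nonnegative on an initial segment of indices and negative afterwards. Its total sum is zero, so all its partial sums are nonnegative. This says that $\pi$ majorizes $\pi'$.

**Step 4: Higher derivatives.** At $\hat\theta$, the profile is
$$p(h)=\prod_i\big(1+\sqrt\lambda\,\pi_ih\big)-1 .$$
Therefore, for $3\le l\le 2n$,
$$\frac{\partial_v^l\mathcal L}{\lambda^{l/2}}=\frac{l!}{2}\sum_{\substack{i+j=l\\1\le i,j\le n}}E_i(\pi)E_j(\pi).$$
Each elementary symmetric polynomial $E_i$ is nonnegative and Schur-concave on the nonnegative orthant [19, Sec. 3.F]. Step 3 thus gives $E_i(\pi')\ge E_i(\pi)$ for every $i$, which proves the claim. $\square$

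### B.8 Proof of Proposition 5.4

Let dots denote derivatives in $h$ along the line $\theta+hv$, at $h=0$. Put $P=I-vv^\top$. At the minimum, $H=\lambda vv^\top$. Differentiating the eigenvalue equation gives
$$\dot v=P\dot Hv/\lambda,\qquad \ddot\lambda=v^\top\ddot Hv+2\,\dot v^\top\dot Hv=\partial_v^4\mathcal L+2\lambda\|\dot v\|^2 .$$

At depth two, $f=\frac12\theta^\top Q\theta$ for the symmetric map
$$Q(W_1,W_2)=\big(W_2^\top x^\top,\ (W_1x)^\top\big).$$
Since $\|x\|=1$, we have $Q^3=Q$. With $v=Q\theta/\sqrt\lambda$, it follows that
$$\|Qv\|^2=1,\qquad v^\top Qv=2/\lambda .$$

The Hessian is $H=Q\theta\theta^\top Q+(f-1)Q$, so $P\dot Hv=2\sqrt\lambda\,PQv$. Hence
$$2\lambda\|\dot v\|^2=8\|PQv\|^2=8-32/\lambda^2 .$$
Theorem 3.1(a) gives $\partial_v^4\mathcal L=12/\lambda^2$. Adding the two terms yields $\widetilde U=8-20/\lambda^2$. $\square$
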